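# Sample Compression from the Reduction Property Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-label concept class has the *reduction property* if every realizable sample either determines the label of a further instance or leaves all of its labels possible. Samei, Semukhin, Yang and Zilles showed that maximum classes of dimension $d$ with this property compress to $d$ examples. We ask whether the classes need to be maximum. With two labels the property is vacuous, and dropping that assumption amounts to a strong form of the sample compression conjecture. We prove that with three or more labels the property alone suffices: every such class of dimension $d$ has a proper sample compression scheme of size $d$, without side information. The theorem contains the known labeled compression theorems for maximum classes, ample classes and complexes of oriented matroids. It also covers linear codes, multilinear hypersurfaces and linear classifiers over valued fields. We further show that the minimal teaching sets of each concept are the bases of a matroid, and that the reduction property and shortest-path closedness yield a characterization of maximum classes. Finally, we prove that embedding a binary class into a class of this kind can require exponentially larger dimension.

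**Keywords:** multi-label concept class, sample compression, reduction property, oriented matroid, teaching set

## 1. Introduction

A sample compression scheme (SCS) retains a few examples from each realizable sample, and recovers from them a hypothesis that agrees with the whole sample (Littlestone and Warmuth, 1986). The scheme is *proper* if this hypothesis belongs to the concept class. The sample compression conjecture asks for schemes whose size is linear in the VC-dimension $d$. Moran and Yehudayoff (2016) obtained size $2^{O(d)}$, and Cai et al. (2026) improved this to $O(d^2\log^2 d)$. Both schemes use side information and are improper. Proper schemes of size $2^{O(d)}$ exist (Chernikov, 2026), and on countable domains exponential size can be necessary (Hanneke and Shaeiri, 2026).

Proper schemes of size exactly $d$ are known for certain highly structured classes. Floyd and Warmuth (1995) constructed them for maximum classes, and Moran and Warmuth (2016) for the more general ample classes. Chepoi, Knauer and Philibert (2024) extended both results to complexes of oriented matroids (COMs), using the cell structure of these complexes.

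For multi-label classes, the bound of Cai et al. holds in terms of the Graph-dimension, whereas bounded DS-dimension does not guarantee any bounded scheme (Pabbaraju, 2024). Samei et al. obtained size $d$ for classes that are maximum with respect to the Graph-dimension. Their key observation is the *reduction property*: in these classes, a labeling that extends to a further instance in two ways extends in every way. They combine this with a counting argument to show that reductions of maximum classes are maximum, and then apply induction.

This paper asks whether the reduction property suffices when the class is not maximum. One might expect it to be of little use, since every binary class has it. It turns out that the binary case is exceptional. Our contributions, all for classes with the reduction property and at least three labels per instance, are as follows.

1. Every such class of dimension $d$ has a proper SCS of size $d$ (Section 4). The Natarajan, DS- and Graph-dimension all equal $d$ here. If there are at least $3d/2$ labels per instance, size $d$ is optimal for every such class.

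2. The covectors of a COM have the reduction property. This gives a short proof of the theorem of Chepoi et al. as a special case. The property also holds for several families defined over finite and valued fields (Section 5).

3. The minimal teaching sets of each concept are the bases of a matroid, so a smallest teaching set can be found greedily (Section 6).

4. The class meets the natural bound on its size in terms of its shattered sets exactly when it is shortest-path closed. This gives a converse to two theorems of Samei et al. (Section 7).

5. The class is determined by its forbidden labelings of size at most $d+1$. The topological statement behind this also shows that embeddings into such classes cannot prove the binary conjecture (Section 8). Chase et al. (2024) proved the corresponding obstruction for ample classes.

Section 9 shows that compression can fail when "all labels" is weakened to any sublinear number of labels.

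The recursion in our scheme follows Floyd and Warmuth (1995), and it resembles Seidel's (1991) algorithm for linear programming. The new ingredient is Theorem 8, which replaces the counting argument. For two instances, the reduction property is familiar from constraint satisfaction, where such relations are called implicational or 0/1/all (Kirousis, 1993; Cooper et al., 1994). Chepoi and Maat (2026) study a different multi-label extension of ample classes. Their classes are always shortest-path closed and need not have the reduction property, so neither family contains the other.

## 2. Preliminaries

Let $X$ be a finite, linearly ordered *instance space*. Each $x\in X$ has a label set $L_x$ of size $N_x+1\ge 2$. We call $X$ *wide* if $|L_x|\ge 3$ for all $x$.

A *sample* $S$ is a set of examples $(x,a)$ with $a\in L_x$, containing at most one example per instance. Its set of instances is $X(S)$, and we write $S+(x,a)$ for $S\cup\{(x,a)\}$. A *labeling* of $Y\subseteq X$ is a sample with $X(S)=Y$. A *concept* is a labeling of $X$, and a *concept class* $C$ is a nonempty set of concepts.

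A sample is *realizable* if some concept in $C$ contains it, and $\Delta(C)$ denotes the set of realizable samples. We write $C|_Y$ for the restriction of $C$ to $Y$, and $C-x$ for $C|_{X\setminus\{x\}}$. The *reduction* $C^x$ consists of the members of $C-x$ that have all $N_x+1$ extensions in $C$. The set of instances on which $c$ and $c'$ differ is $c\triangle c'$.

We use four notions of shattering. A set $Y\subseteq X$ is

- *fully shattered* if all its labelings are realizable;
- *Natarajan-shattered* if $C|_Y$ contains a product of two-element sets;
- *DS-shattered* if $C|_Y$ has a nonempty subset $B$ such that for all $p\in B$ and $y\in Y$, some $q\in B$ satisfies $p\triangle q=\{y\}$;
- *Graph-shattered* if there is a labeling $p$ of $Y$ such that every subset of $Y$ equals $p\triangle q$ for some $q\in C|_Y$.

Each notion implies the next (see Natarajan, 1989; Daniely and Shalev-Shwartz, 2014). Each defines a dimension, namely the largest size of a shattered set. We write $\dim(C)$ for the first of these.

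**Definition 1** *An SCS of size $d$ for $C$ is a pair $(f,g)$ of mappings such that, for every realizable $S$, the set $f(S)\subseteq S$ has at most $d$ elements and $g(f(S))$ is a concept containing $S$. The scheme is* proper *if $g(f(S))\in C$ for all such $S$.*

A class of Graph-dimension $d$ has at most $\Phi_d=\sum_{|Y|\le d}\prod_{x\in Y}N_x$ concepts. It is *Graph-maximum* if equality holds. Part (a) below is due to Gurvits (1997). Parts (b) and (c) are Theorem 44 and Corollary 49 of Samei et al.

**Theorem 2** *Let $C$ be Graph-maximum of dimension $d$, and let $x\in X$.*

*(a) If $|Y|\ge d$, then $C|_Y$ is Graph-maximum of dimension $d$.*

*(b) Every member of $C-x$ has either one or all $N_x+1$ extensions in $C$.*

*(c) If $d\ge1$, then $C^x$ is Graph-maximum of dimension $d-1$.*

## 3. The Reduction Property

A *complex* on $X$ is a possibly empty set $\Delta$ of samples that is closed under taking subsets. For $S\in\Delta$ and $x\notin X(S)$, let
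$$L_\Delta(S,x)=\{a\in L_x \mid S+(x,a)\in\Delta\}.$$
We say that $S$ *leaves* these labels for $x$.

**Definition 3 (reduction property)** *A class $C$ has the* reduction property *if every $S\in\Delta(C)$ leaves either one label or all labels for every $x\notin X(S)$.*

Equivalently, statement (b) of Theorem 2 holds for every restriction of $C$. The restrictions have to be included, because any class satisfies (b) itself once each instance is duplicated.

**Lemma 4** *Let $C$ have the reduction property, let $S$ be a sample, and let $Y\subseteq X\setminus X(S)$. Let $P_y\subseteq L_y$, $y\in Y$, be two-element sets. If $S\cup q$ is realizable for every $q\in\prod_{y\in Y}P_y$, then $S\cup q$ is realizable for every labeling $q$ of $Y$.*

**Proof** By the reduction property, the factors $P_y$ can be replaced by $L_y$ one at a time. ■

As a consequence, the choice of dimension does not matter.

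**Proposition 5** *If $C$ has the reduction property, then the four notions of shattering coincide.*

**Proof** Let $Y$ be Graph-shattered with witness $p$. We show by induction on $|Z|$, for $Z\subseteq Y$, that every labeling of $Y$ agreeing with $p$ outside $Z$ is realizable.

Choose $q\in C|_Y$ with $p\triangle q=Z$. Consider the labelings that agree with $p$ outside $Z$ and take a value in $\{p(z),q(z)\}$ at each $z\in Z$. One of them is $q$. Each of the others differs from $p$ on a proper subset of $Z$, and is realizable by induction. Now apply Lemma 4. ■

When all label sets have the same size, the reduction property has an arithmetic description.

**Proposition 6** *Let $|L_x|=k\ge3$ for all $x$. Then $C$ has the reduction property iff, for every realizable $S$, the number $v(S)$ of concepts in $C$ containing $S$ is congruent to $1$ modulo $k-1$.*

**Proof** For $x\notin X(S)$, the number $v(S)$ is the sum of $v(S+(x,a))$ over the labels $a$ that $S$ leaves. If there are always $1$ or $k$ summands, the congruence follows by downward induction on $|S|$. Conversely, the congruence forces the number of summands to be $1$ modulo $k-1$, and hence to be $1$ or $k$. ■

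For a class that is not maximum, $C^x$ is too small to support an induction. For example, it is empty whenever $x$ has a duplicate. We therefore take reductions of complexes instead:
$$\Delta-x=\{S\in\Delta\mid x\notin X(S)\},\qquad \Delta^x=\{S\in\Delta-x\mid L_\Delta(S,x)=L_x\}.$$
Both are complexes on $X\setminus\{x\}$. A member of $\Delta^x$ need not extend to a labeling of all of $X\setminus\{x\}$ within $\Delta^x$. Condition (F) below makes up for this.

**Definition 7** *A complex $\Delta$ is* regular *if the following hold for all $S\in\Delta$ and $x\notin X(S)$.*

*(R) The set $L_\Delta(S,x)$ is empty, a singleton, or $L_x$.*

*(F) If $L_\Delta(S,x)=\{b\}$, then $T+(x,b)\in\Delta$ for every $T\in\Delta$ with $T\supseteq S$.*

If $C$ has the reduction property, then $\Delta(C)$ is regular: in the situation of (F), a concept containing $T$ also contains $S$, and so assigns $b$ to $x$. If $\Delta$ is regular, then clearly so is $\Delta-x$. The next theorem is where the third label is needed.

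**Theorem 8** *If $\Delta$ is regular and $|L_x|\ge3$, then $\Delta^x$ is regular.*

**Proof** Let $S\in\Delta^x$ and $y\notin X(S)\cup\{x\}$. For $a\in L_x$, put $B_a=L_\Delta(S+(x,a),y)$. Then
$$L_{\Delta^x}(S,y)=\bigcap_{a\in L_x}B_a .$$
Each $B_a$ is empty, a singleton, or $L_y$. So the same holds for the intersection, which proves (R).

Now suppose that the intersection is $\{b\}$. Then each $B_a$ is $\{b\}$ or $L_y$. If two of these sets were equal to $L_y$, then every sample $S+(y,b')$ would leave two labels for $x$, and hence all of them. The intersection would then be $L_y$. So at most one $B_a$ equals $L_y$. Since $|L_x|\ge3$, there are distinct labels $a,a'$ with $B_a=B_{a'}=\{b\}$.

Let $T\in\Delta^x$ contain $S$. Then $T+(x,a)$ belongs to $\Delta$ and contains $S+(x,a)$. Condition (F) for $\Delta$ gives $T+(x,a)+(y,b)\in\Delta$, and the same holds for $a'$. Thus $T+(y,b)$ leaves two labels for $x$, and by (R) it belongs to $\Delta^x$. ■

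**Example 1** *Theorem 8 fails for two labels. Let $\Delta=\Delta(C)$ for $C=\{100,010,001\}$ on the instances $x,y,z$. Then $\Delta^x$ consists of $\emptyset$, $\{(y,0)\}$ and $\{(z,0)\}$. In this complex the empty sample leaves only the label $0$ for $y$, but $(y,0)$ cannot be added to $\{(z,0)\}$.*

## 4. Sample Compression Schemes

This section proves our main result.

**Theorem 9** *Let $X$ be wide, and let $C$ have the reduction property. Then $C$ has a proper sample compression scheme of size $\dim(C)$.*

We prove a statement about complexes. A *facet* of $\Delta$ is a member that is maximal under inclusion. For $\Delta\ne\emptyset$, let $\dim(\Delta)$ be the largest size of a set that is *fully shattered* by $\Delta$, that is, all of whose labelings belong to $\Delta$. A set $Y\not\ni x$ is fully shattered by $\Delta^x$ iff $Y\cup\{x\}$ is fully shattered by $\Delta$. Hence
$$\dim(\Delta^x)\le\dim(\Delta)-1\quad\text{whenever }\Delta^x\neq\emptyset. \tag{1}$$

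**Lemma 10** *Let $\Delta$ be a nonempty regular complex on a wide instance space. There are mappings $f$ and $g$, where $g$ sends every sample to a facet of $\Delta$, such that all $S\in\Delta$ satisfy*
$$f(S)\subseteq S\subseteq g(f(S))\quad\text{and}\quad |f(S)|\le\dim(\Delta).$$

**Proof** We use induction on $\dim(\Delta)$. By Theorem 8 and (1), every nonempty $\Delta^x$ has a pair $(f_x,g_x)$ as in the lemma. If $\dim(\Delta)=0$, then every $\Delta^x$ is empty, so the argument below includes the base case. Fix a facet $F_0$ of $\Delta$.

*Decompression.* Let $T$ be a nonempty sample, and let $(x,a)$ be its example with the smallest instance. If $\Delta^x\ne\emptyset$, then
$$g_x\big(T\setminus\{(x,a)\}\big)+(x,a)$$
belongs to $\Delta$, by the definition of $\Delta^x$. Let $g(T)$ be any facet containing this sample. In all other cases, including $T=\emptyset$, let $g(T)=F_0$.

*Compression.* Let $S\in\Delta$. Say that $U\subseteq S$ *generates* $S$ if every facet containing $U$ contains $S$. Choose an inclusion-minimal generating set $U$. If $U=\emptyset$, put $f(S)=\emptyset$. Then $S\subseteq F_0=g(\emptyset)$.

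Otherwise, let $(x,a)$ be the example in $U$ with the smallest instance, and let $U'=U\setminus\{(x,a)\}$. Suppose that $U'$ leaves only the label $a$ for $x$. By (F), every facet containing $U'$ then contains $(x,a)$. So $U'$ generates $S$, contrary to minimality. Hence $U'\in\Delta^x$ by (R), and we put
$$f(S)=f_x(U')+(x,a).$$

This is a subset of $S$, and by (1) it has at most $\dim(\Delta)$ elements. Its smallest instance is $x$. Therefore $g(f(S))$ is a facet containing $g_x(f_x(U'))+(x,a)\supseteq U$. Since $U$ generates $S$, this facet contains $S$. ■

**Proof of Theorem 9.** Apply Lemma 10 to $\Delta(C)$, whose facets are the concepts in $C$. ■

With sufficiently many labels, this determines the optimal size for each individual class.

**Corollary 11** *Let $C$ have the reduction property and $\dim(C)=d$. If every instance has at least $\max\{3,3d/2\}$ labels, then the smallest size of an SCS for $C$ is exactly $d$.*

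**Proof** We may assume $d\ge1$. Let $Y$ be fully shattered with $|Y|=d$. Its $\prod_{y\in Y}|L_y|$ labelings need distinct compression sets. The number of samples on proper subsets of $Y$ is $\prod_{y\in Y}(|L_y|+1)-\prod_{y\in Y}|L_y|$. This is too small, since $\prod_{y\in Y}(1+1/|L_y|)\le e^{2/3}<2$. ■

**Remark 12** *The proof also applies to finite samples over infinite instance and label sets. One replaces facets by maximal sets of examples whose finite subsets all lie in $\Delta$. For $\Delta(C)$, conditions (R) and (F) show that these sets label every instance. The resulting scheme has size $\dim(C)$, and each of its hypotheses agrees with some concept in $C$ on any given finite set.*

## 5. Which Classes Have the Reduction Property?

We first recover the earlier compression theorems, and then give further examples.

### 5.1 Maximum Classes

Let $C$ be Graph-maximum of dimension $d$. By Theorem 2(a) and the value of $\Phi_d$, its fully shattered sets are exactly the sets of size at most $d$. Theorem 2(b) applies to its restrictions to larger sets, so $C$ has the reduction property. The same argument applies to every spanning notion of dimension that fulfills the reduction property in the sense of Samei et al. On wide instance spaces, their Theorem 22 is thus a special case of Theorem 9.

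### 5.2 Complexes of Oriented Matroids

For $u,v\in\{-1,0,+1\}^X$, the *composition* $u\circ v$ agrees with $u$ where $u$ is nonzero, and with $v$ elsewhere. A COM (Bandelt et al., 2018) is a set $\mathcal L\subseteq\{-1,0,+1\}^X$ of *covectors* such that the following hold for all $u,v\in\mathcal L$.

- (FS) $u\circ(-v)\in\mathcal L$.
- (SE) If $u(x)v(x)=-1$, then some $w\in\mathcal L$ has $w(x)=0$ and agrees with $u\circ v$ at every $y$ with $u(y)v(y)\ne-1$.

Applying (FS) twice shows that $\mathcal L$ is closed under composition. We make the usual assumption that some covector has no zero entry. Such covectors are called *topes*, and they form a binary class.

**Proposition 13** *The covectors of a COM have the reduction property.*

**Proof** Let $u,v\in\mathcal L$ contain $S$ and differ at $x$. If their labels at $x$ are $+1$ and $-1$, then (SE) gives a covector containing $S+(x,0)$. Otherwise we may assume $u(x)=0$. Then $u\circ(-v)$ contains $S$ and has the third label $-v(x)$ at $x$. ■

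**Corollary 14** (Chepoi et al., 2024) *If the topes of a COM have VC-dimension $d$, then they have a proper SCS of size $d$.*

**Proof** Fix a tope $t$. For each covector $u$, the tope $u\circ t$ keeps all nonzero labels of $u$. So every set that is fully shattered by $\mathcal L$ is shattered by the topes, and $\dim(\mathcal L)\le d$. Take the scheme $(f,g)$ for $\mathcal L$ from Theorem 9, and decompress $T$ to $g(T)\circ t$. ■

Ample classes, and in particular binary maximum classes, are tope sets of COMs (Bandelt et al., 2018). So the theorems of Moran and Warmuth and of Floyd and Warmuth follow as well.

### 5.3 Classes over Finite and Valued Fields

**Example 2** *Let $C$ be an affine subspace of $\mathbb F_q^X$, with $q\ge3$. The labels that a realizable sample leaves for an instance form a nonempty affine subspace of $\mathbb F_q$. So $C$ has the reduction property.*

**Example 3** *Let $|X|=m$, and let the labels be the $q+1$ points of the projective line over $\mathbb F_q$. Let $C$ be the zero set of a nonzero multilinear form on $(\mathbb F_q^2)^m$. Fixing all labels but one gives a linear form, which vanishes at one point or at all points. In particular, every sample of size $m-1$ is realizable, so smaller samples leave all labels. Thus $C$ has the reduction property. For $q=2$, this gives $2^{2^m}-1$ distinct three-label classes of dimension $m-1$.*

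The next family is a non-archimedean analogue of linear threshold classifiers. Let $K$ be the field of Puiseux series over $\mathbb F_q$, with its usual absolute value. Let $\operatorname{res}(\lambda)\in\mathbb F_q$ be the constant term of $\lambda$ if $|\lambda|\le1$, and put $\operatorname{res}(\lambda)=\infty$ otherwise. Given affine functions $\ell_x:K^n\to K$ for $x\in X$, each $w\in K^n$ defines a concept
$$c_w(x)=\operatorname{res}(\ell_x(w))\in\mathbb F_q\cup\{\infty\}.$$

**Proposition 15** *The class $\{c_w\mid w\in K^n\}$ has the reduction property and dimension at most $n$. Hence it has a proper SCS of size $n$.*

**Proof** See Appendix A. ■

## 6. Teaching Sets

A set $Y\subseteq X$ is a *teaching set* for $c\in C$ if no other concept in $C$ agrees with $c$ on $Y$. Finding a smallest teaching set is NP-hard in general (Shinohara and Miyano, 1991; Goldman and Kearns, 1995). In a maximum class, each concept has a unique minimal teaching set (Samei et al., Lemma 66). In a linear code, the minimal teaching sets are the information sets. Both are instances of the following structure.

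**Theorem 16** *Let $X$ be wide, let $C$ have the reduction property, and let $c\in C$. The inclusion-minimal teaching sets for $c$ are the bases of a matroid on $X$. In particular, they all have the same size.*

This resembles the theorem of Brickell and Davenport (1991) that ideal secret sharing schemes define matroids. Here the matroid and its rank may depend on the concept.

A *disagreement set* of $c$ is a set $c\triangle c'$ with $c'\in C\setminus\{c\}$.

**Lemma 17** *In the setting of Theorem 16, let $A\ne B$ be minimal disagreement sets of $c$, and let $x\in A\cap B$. Then $(A\cup B)\setminus\{x\}$ contains a disagreement set of $c$.*

**Proof** Choose $y\in A\setminus B$, and let $S=c|_{X\setminus(A\cup B)}$. Let $a\ne c(x)$.

The sample $c|_{X\setminus A}$ leaves all labels for $x$, so some concept in $C$ contains $c|_{X\setminus A}+(x,a)$. By the minimality of $A$, this concept differs from $c$ at $y$. Likewise, some concept in $C$ contains $c|_{X\setminus B}+(x,a)$, and this one agrees with $c$ at $y$. Hence $S+(x,a)$ leaves all labels for $y$.

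Now fix $b\ne c(y)$. The sample $S+(y,b)$ leaves every $a\ne c(x)$ for $x$. There are at least two such labels, so it also leaves $c(x)$. A concept containing $S+(y,b)+(x,c(x))$ gives the required disagreement set. ■

**Proof of Theorem 16.** By Lemma 17, the minimal disagreement sets of $c$ are the circuits of a matroid. A set is a teaching set iff it meets every circuit, that is, iff its complement is independent. The minimal teaching sets are therefore the bases of the dual matroid. ■

So deleting redundant instances in any order produces a smallest teaching set. This fails for two labels: in $\{000,110,011\}$, the concept $000$ has the minimal teaching sets $\{2\}$ and $\{1,3\}$.

## 7. One-inclusion Hypergraph

A class $C$ is *shortest-path closed* if any $c,c'\in C$ are joined by a path of length $|c\triangle c'|$ in its one-inclusion hypergraph. This means that the instances in $c\triangle c'$ can be changed one at a time, each exactly once, without leaving $C$. Samei et al. (Theorems 44 and 67) show that Graph-maximum classes have the reduction property and are shortest-path closed. We obtain a converse from the following multi-label version of Pajor's (1985) inequality.

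**Theorem 18** *Let $X$ be wide, and let $C$ have the reduction property. Then*
$$|C|\le\sum_{Y\text{ fully shattered}}\ \prod_{x\in Y}N_x,$$
*with equality iff $C$ is shortest-path closed.*

**Proof** See Appendix B. ■

**Corollary 19** *Let $X$ be wide and $d\le|X|$. A class is Graph-maximum of dimension $d$ iff it has the reduction property, is shortest-path closed, and fully shatters exactly the sets of size at most $d$.*

**Proof** Graph-maximum classes satisfy the first and third conditions, by Section 5.1. Under these two conditions the Graph-dimension is $d$ by Proposition 5, and the bound in Theorem 18 is $\Phi_d$. It is attained iff the second condition holds. ■

Again the third label is needed. The six non-constant binary concepts on three instances satisfy all three conditions for $d=2$, but $\Phi_2=7$.

We can now see that Theorem 9 does not follow by enlarging $C$ to a Graph-maximum class. The case $m=2$, $k=3$ of the next statement is the class in Table 9 of Samei et al.

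**Proposition 20** *Let $k>m\ge2$. The $k$ constant concepts on $m$ instances with $k$ labels form a class with the reduction property and dimension $1$. Every Graph-maximum class containing it has dimension $m$.*

**Proof** The first assertion is clear. For the second, we claim the following. If $D$ is Graph-maximum of dimension $e$ on a wide space of $e+1$ instances, then there is a labeling $p$ with which every concept in $D$ agrees somewhere.

For $e=0$, take the single concept in $D$. For $e\ge1$, pick an instance $x$. Theorem 2(c) and induction give such a labeling $p'$ for $D^x$. Each labeling of the instances other than $x$ that differs from $p'$ everywhere then has exactly one extension in $D$.

If two of these labelings differ at just one instance, their extensions agree at $x$. Otherwise, a path of length two between the extensions would give one of them a second extension. These labelings are connected by single changes, so all the extensions have the same label $a$ at $x$. Then $p=p'+(x,a)$ proves the claim.

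Suppose that a Graph-maximum class of dimension $e<m$ contains the constant concepts. Restrict it to $e+1<k$ instances. Some constant concept differs from $p$ on all of them, which is a contradiction. ■

## 8. Forbidden Labelings and Embeddings

We now view a complex as a simplicial complex whose vertices are examples. For a set $E$ of examples, let $\Delta[E]=\{S\in\Delta\mid S\subseteq E\}$. The complex $\Delta$ is *$d$-Leray* if the reduced homology $\tilde H_j(\Delta[E])$ vanishes for all $E$ and all $j\ge d$. Coefficients are in $\mathbb F_2$ throughout.

**Theorem 21** *A regular complex of dimension at most $d$ on a wide instance space is $d$-Leray.*

**Proof** See Appendix C. ■

Dimension here means $\dim(\Delta)$ as defined in Section 4.

**Corollary 22** *Let $X$ be wide, and let $C$ have the reduction property and dimension $d$. A sample is realizable iff all its subsets of size at most $d+1$ are realizable.*

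**Proof** A minimal unrealizable sample $S$ induces the boundary of a simplex in $\Delta(C)$. This boundary has nonzero reduced homology in degree $|S|-2$, so $|S|-2<d$. ■

In view of Corollary 14, one might try to compress an arbitrary binary class by adding labels and concepts until Theorem 9 applies. We show that this can be exponentially expensive. The example and the use of an antipodal sphere follow Chase et al. (2024) and Chornomaz et al. (2025).

**Corollary 23** *For every $v\ge1$ there is a binary class $B$ of VC-dimension at most $v$ with the following property. If a class $C$ on a wide instance space has the reduction property, and a restriction of $C$ contains $B$, then $\dim(C)\ge2^v-1$.*

**Proof** Let $r=2^{v+1}-1$. The instances of $B$ are the proper subsets $A$ of $\{1,\dots,r\}$ that contain $1$. Its concepts are $c_1,\dots,c_r$, where $c_i(A)=1$ iff $i\in A$. Since $r<2^{v+1}$, the VC-dimension is at most $v$.

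Identify the example $(A,1)$ with $A$, and the example $(A,0)$ with the complement of $A$. The set $E$ of these examples is then the set of all nonempty proper subsets of $\{1,\dots,r\}$. The concept $c_i$ consists of those subsets that contain $i$.

Let $\nu$ denote complementation, and put
$$\Gamma=\Delta(C)[E],\qquad Z=\Gamma\cap\nu(\Gamma).$$
No sample contains both a set and its complement, so $\nu$ acts freely on $Z$. The members of a chain in $E$ have a common element, and so do their complements. Hence $Z$ contains the complex of all chains in $E$. This is a sphere $S^{r-2}$ on which $\nu$ acts antipodally.

Let $d=\dim(C)\ge1$. The intersection of two $d$-Leray complexes is $2d$-Leray (Kalai and Meshulam, 2006). So $H^j(Z)=0$ for $j\ge2d$. Let $w\in H^1(Z/\nu)$ be the class of the double cover $Z\to Z/\nu$. Its Gysin sequence contains
$$H^j(Z)\longrightarrow H^j(Z/\nu)\xrightarrow{\ \smile w\ }H^{j+1}(Z/\nu).$$
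The second map is therefore injective for all $j\ge2d$. As $Z/\nu$ is finite-dimensional, $H^j(Z/\nu)=0$ for all $j\ge2d$.

On the other hand, $w^{r-2}$ restricts to a nonzero class on the projective space $S^{r-2}/\nu$. Thus $r-2\le2d-1$, that is, $d\ge2^v-1$. ■

## 9. Weakening the Reduction Property

The hypothesis of Theorem 9 cannot be replaced by the requirement that every undetermined label has at least three possible values. Even an almost linear number of possible values is not enough.

**Proposition 24** *Let $t:\mathbb N\to\mathbb N$ satisfy $t(k)=o(k)$. For every $s$, there are a number $k$ and a class of DS-dimension $1$ with $k$ labels per instance such that*

*(i) every realizable sample leaves either one label or at least $t(k)$ labels for each further instance, and*

*(ii) the class has no SCS of size $s$.*

**Proof** The construction of Pabbaraju (2024) gives a finite class $C$ of DS-dimension $1$ that has no SCS of size $s$. Suppose that it uses $k_0$ labels, and choose $k\ge k_0+\binom{|C|}{2}t(k)$.

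For each pair of distinct concepts $c,c'\in C$, add $t(k)$ new concepts. Each of them agrees with $c$ outside $c\triangle c'$, and on $c\triangle c'$ it takes a new label that no other concept uses. The enlarged class still satisfies (ii).

A sample with a new label lies in at most one concept. Consider a set witnessing that two or more instances are DS-shattered. Every example in it occurs in at least two of its members, so it contains no new label. Hence the DS-dimension remains $1$.

It remains to check (i) for a sample $S$ without new labels. Every added concept containing $S$ comes from two concepts of $C$ that contain $S$. If all concepts of $C$ containing $S$ agree at $x$, then $S$ still leaves one label for $x$. Otherwise, two of them differ at $x$, and this pair contributes $t(k)$ labels. ■

We do not know whether a constant fraction of the labels suffices for compression of bounded size.

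## Appendix A. Proof Omitted From Section 5

**Proposition 15** *The class $\{c_w\mid w\in K^n\}$ has the reduction property and dimension at most $n$. Hence it has a proper SCS of size $n$.*

**Proof** Let $c_w$ and $c_{w'}$ contain $S$ and differ at $y$. Then $\ell_y$ is non-constant on the line through $w$ and $w'$, so we may use $\lambda=\ell_y$ as a coordinate on this line. The coordinates $\lambda_1,\lambda_2$ of the two points have different residues. We may therefore assume $|\lambda_1|\le1$, and we have $|\lambda_1-\lambda_2|\ge1$.

For $(x,a)\in S$, let $U_x\subseteq K$ be the set of coordinates at which $x$ receives the label $a$. It contains $\lambda_1$ and $\lambda_2$. There are three cases.

- If $\ell_x$ is constant on the line, then $U_x=K$.
- If $\ell_x$ is non-constant and $a\ne\infty$, then $U_x$ is an open ball. Since it contains $\lambda_1$ and $\lambda_2$, it equals $\{\lambda : |\lambda|<\rho\}$ for some $\rho>1$.
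- If $\ell_x$ is non-constant and $a=\infty$, then $U_x$ is the complement of a closed ball that misses $\lambda_1$. Balls are nested or disjoint. So either this ball lies in the closed unit ball and has radius less than $1$, or $|\lambda|$ is constant and greater than $1$ on it.

In every case, $U_x$ contains $b+s$, for each $b\in\mathbb F_q$, whenever $|s|<1$ is close enough to $1$. It also contains $s$ whenever $|s|>1$ is close enough to $1$. The nonzero absolute values are dense in $(0,\infty)$, and $S$ is finite. Hence $S$ leaves every label for $y$.

Any $n+1$ of the affine functions satisfy a relation $\sum_x\beta_x\ell_x=\beta$ with $\max_x|\beta_x|=1$. If none of their labels under $c_w$ is $\infty$, then $|\beta|\le1$ and $\sum_x\operatorname{res}(\beta_x)c_w(x)=\operatorname{res}(\beta)$. This is a nontrivial equation, so these instances are not fully shattered. There are $q+1\ge3$ labels, and Theorem 9 gives the scheme. ■

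## Appendix B. Proof Omitted From Section 7

**Theorem 18** *Let $X$ be wide, and let $C$ have the reduction property. Then $|C|\le\sum_Y\prod_{x\in Y}N_x$, where $Y$ ranges over the fully shattered sets, with equality iff $C$ is shortest-path closed.*

**Proof** For a regular complex $\Delta$ on $X$, define three numbers:

- $n(\Delta)$ is the number of labelings of $X$ in $\Delta$;
- $W(\Delta)$ is the sum of $\prod_{x\in Y}N_x$ over the sets $Y$ fully shattered by $\Delta$;
- $e_x(\Delta)$ is the number of labelings of $X\setminus\{x\}$ in $\Delta$ that leave no label for $x$.

By (R), $n(\Delta)=n(\Delta-x)+N_x\,n(\Delta^x)-e_x(\Delta)$. Also $W(\Delta)=W(\Delta-x)+N_xW(\Delta^x)$. Hence $\delta=W-n$ satisfies
$$\delta(\Delta)=\delta(\Delta-x)+N_x\,\delta(\Delta^x)+e_x(\Delta). \tag{2}$$
On the empty instance space, $\delta=0$. By Theorem 8 and induction, $\delta\ge0$ for all regular complexes on wide instance spaces. This proves the inequality. Moreover, $\delta(\Delta)=0$ iff all three terms in (2) vanish.

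We use the following observation twice. A class with the reduction property is shortest-path closed if all minimal disagreement sets of all its concepts are singletons. Indeed, for $c\ne c'$, the set $c\triangle c'$ then contains a disagreement set $\{x\}$ of $c$. By the reduction property, we may change $c(x)$ to $c'(x)$ within the class, and repeat.

*Equality implies closedness.* Suppose that $\delta(\Delta(C))=0$ and that $C$ is not shortest-path closed. Then some $c\in C$ has a minimal disagreement set $A$ containing two instances $y\ne z$. Put $S=c|_{X\setminus A}$, and let $\Gamma$ be the complex of realizable samples on $(X\setminus A)\cup\{y,z\}$.

Repeated use of (2) gives $\delta(\Gamma)=0$, then $\delta(\Gamma^y)=0$, and then $e_z(\Gamma^y)=0$. Since $S\in\Gamma^y$, some sample $S+(z,b)$ leaves all labels for $y$. By the minimality of $A$, the only concept in $C$ containing $S+(y,c(y))$ is $c$. So $b=c(z)$. But $c$ is also the only concept containing $S+(z,c(z))$, so this sample leaves just one label for $y$. This is a contradiction.

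*Closedness implies equality.* We use induction on $|X|$. Let $C$ be shortest-path closed, put $\Delta=\Delta(C)$, and pick $x\in X$. Clearly $e_x(\Delta)=0$. The class $C-x$ has the reduction property and is shortest-path closed, so $\delta(\Delta-x)=0$. It remains to show $\delta(\Delta^x)=0$, and we may assume $\Delta^x\ne\emptyset$.

Each $S\in\Delta^x$ lies in two concepts that differ at $x$. A shortest path between them consists of concepts containing $S$, and one of its steps changes $x$. So $S$ lies in a member of $C^x$. Thus $\Delta^x=\Delta(C^x)$, and $C^x$ has the reduction property by Theorem 8. By induction, it suffices to show that $C^x$ is shortest-path closed.

Suppose that $u\in C^x$ has a minimal disagreement set $A=u\triangle v$ in $C^x$ that contains two instances $y\ne z$. Let $S$ be the part of $u$ outside $A$. Fix $a\in L_x$, and put $S_a=S+(x,a)$. Consider a shortest path in $C$ from $u+(x,a)$ to $v+(x,a)$. By symmetry, assume that it changes $y$ before $z$. Then $S_a+(z,u(z))$ leaves two labels for $y$, and hence all of them.

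Let $b\ne u(y)$. By the reduction property of $C^x$, some $v_b\in C^x$ contains $S+(y,b)$. By the minimality of $A$, we have $v_b(z)\ne u(z)$. So $S_a+(y,b)$ leaves both $u(z)$ and $v_b(z)$ for $z$, and hence all labels. There are at least two choices of $b$. By Lemma 4, $S_a\cup p$ is realizable for every labeling $p$ of $\{y,z\}$.

This conclusion holds for every $a$, so $S\cup p\in\Delta(C^x)$ for all $p$. Choosing $p(y)=u(y)$ and $p(z)\ne u(z)$ contradicts the minimality of $A$. ■

## Appendix C. Proof Omitted From Section 8

**Theorem 21** *A regular complex of dimension at most $d$ on a wide instance space is $d$-Leray.*

**Proof** We use augmented chain complexes, in which the empty sample has degree $-1$. The complex with no members has zero homology. We prove the statement for all $d\ge0$ by induction on $|X|$. The case $X=\emptyset$ is clear.

Fix $x\in X$ and a set $E$ of examples. For $a\in L_x$, the complex
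$$\Delta_a=\{S\in\Delta-x\mid S+(x,a)\in\Delta\}$$
is regular, because $L_{\Delta_a}(S,y)=L_\Delta(S+(x,a),y)$. Put
$$D=(\Delta-x)[E],\qquad A_a=\Delta_a[E],\qquad R=\Delta^x[E].$$
Then $R\subseteq A_a\subseteq D$. By induction, $D$ and all $A_a$ have zero homology in degrees at least $d$. By Theorem 8, inequality (1) and induction, $\tilde H_{d-1}(R)=0$. For $d=0$ this holds because $\Delta^x$ has no members.

The chain complex of $\Delta[E]$ modulo that of $D$ is a direct sum of the chain complexes of the $A_a$ with $(x,a)\in E$, shifted by one degree. We obtain the exact sequence
$$\tilde H_j(D)\longrightarrow\tilde H_j(\Delta[E])\longrightarrow\bigoplus_{(x,a)\in E}\tilde H_{j-1}(A_a)\xrightarrow{\ \iota\ }\tilde H_{j-1}(D),$$
where $\iota$ is induced by the inclusions. This gives $\tilde H_j(\Delta[E])=0$ for $j>d$. For $j=d$, it suffices to show that $\iota$ is injective.

By (R), the members of $D\setminus R$ split into the sets
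$$P_a=\{S\in D\mid L_\Delta(S,x)=\{a\}\}=A_a\setminus R,\qquad P_\emptyset=\{S\in D\mid L_\Delta(S,x)=\emptyset\}.$$
A subset of a member of $P_a$ lies in $P_a$ or in $R$. By (F), a subset of a member of $P_\emptyset$ lies in $P_\emptyset$ or in $R$. So the relative chain complex of $(D,R)$ is the direct sum of the subcomplexes spanned by these sets. Consequently, the map
$$\bigoplus_a H_{d-1}(A_a,R)\longrightarrow H_{d-1}(D,R)$$
is injective. Since $\tilde H_{d-1}(R)=0$, each map $\tilde H_{d-1}(A_a)\to H_{d-1}(A_a,R)$ is injective too. The composite of these injections factors through $\iota$, so $\iota$ is injective. ■
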